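# A short proof of weak convergence of a splitting method for systems of monotone inclusions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short, self-contained proof of Dong's weak convergence theorem for a Douglas–Rachford type splitting method. The method solves systems of inclusions, each with three maximal monotone operators, one of them linearly composed. We assume that a primal–dual solution exists and that the parameters are fixed, with arbitrary positive scaling factors, a relaxation factor in $(0,2)$, and a dual parameter above an explicit threshold. The proof rests on one inequality, which says that the search direction is an inverse strongly monotone function of the governing variable, with a nonnegative term to spare. Minty's theorem is the only result on monotone operators that we use. Our threshold never exceeds the original one, and we obtain weak convergence of both the primal and the dual iterates.

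*Keywords:* Monotone inclusion; Splitting methods; Weak convergence; Inverse strong monotonicity; Douglas–Rachford method

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. We study the system

$$0\in \bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\quad i=1,\dots,n. \tag{1}$$

Here $\bar A_i,A_i:\mathcal H_i\rightrightarrows\mathcal H_i$ and $B:\mathcal G\rightrightarrows\mathcal G$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ are bounded and linear, and $q\in\mathcal G$.

For the two-operator inclusion $0\in\bar A(x)+A(x)$, Lions and Mercier [9] proved weak convergence of the sequence that governs the Douglas–Rachford method (DR method). Solutions are recovered from that sequence through a resolvent, and resolvents need not be weakly continuous. Weak convergence of the primal iterates was established much later by Svaiter [13]; other proofs are in [3,4,14].

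He and Han [7] adapted the DR method to separable convex programs in Euclidean spaces. Dong [6] extended their scheme to (1). His main result [6, Theorems 1 and 2] is a Fejér inequality and the weak convergence of the primal iterates, provided that a primal–dual solution exists and the dual parameter is large enough. His proof compares an iterate with a solution. It then introduces a "characteristic operator" in three variables, obtains its maximality from Rockafellar's sum theorem [12], and uses the weak–strong closedness of its graph. For uniqueness of the weak cluster point, it refers to earlier work.

Our proof compares *two arbitrary points*. This takes a three-line computation (Lemma 2), and we use the resulting inequality three times:

- at an iterate and a solution, it gives the Fejér inequality;
- at an iterate and a weak cluster point, it identifies that cluster point;
- at two iterates, it gives weak convergence of the primal sequence.

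No auxiliary maximal monotone operator, sum theorem or demiclosedness principle is needed. For the DR method itself, the two-point computation is known [9], [4, Theorem 2.7], and the double limit in our last step is a device of Brezis, Crandall and Pazy [5]. Section 6 gives a detailed comparison.

## 2. Preliminaries

An operator $A$ is monotone if $\langle x-x',a-a'\rangle\ge0$ whenever $a\in A(x)$ and $a'\in A(x')$. It is maximal monotone if its graph has no proper monotone extension. We use Minty's theorem [10] in the following form: *if $A$ is maximal monotone and $\alpha>0$, then every $z$ can be written in exactly one way as $z=\alpha x+a$ with $a\in A(x)$.*

We write $\rightharpoonup$ for weak convergence. A bounded sequence has a weakly convergent subsequence, and it converges weakly if it has only one weak sequential cluster point.

We treat $B$ as one more block by putting

$$\mathcal H_{n+1}:=\mathcal G,\qquad \bar A_{n+1}:=B,\qquad A_{n+1}:=0,\qquad Q_{n+1}:=-I .$$

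Fix scaling factors $\alpha_1,\dots,\alpha_{n+1}>0$. On $\mathcal H:=\mathcal H_1\times\dots\times\mathcal H_{n+1}$, let $A$ and $\bar A$ act blockwise, and denote

$$\Lambda x:=(\alpha_ix_i)_{i=1}^{n+1},\qquad \|x\|_\Lambda^2:=\langle \Lambda x,x\rangle,\qquad Qx:=\sum_{i=1}^{n+1}Q_ix_i .$$

Both $A$ and $\bar A$ are monotone. By Minty's theorem in each block, $(\Lambda+A)^{-1}$ and $(\Lambda+\bar A)^{-1}$ are single-valued and defined on all of $\mathcal H$. Finally, put

$$\sigma:=\frac14\|Q\Lambda^{-1/2}\|^2=\frac14\Big\|\sum_{i=1}^{n+1}\frac{Q_iQ_i^*}{\alpha_i}\Big\|\ \le\ \sum_{i=1}^n\frac{\|Q_i\|^2}{4\alpha_i}+\frac1{4\alpha_{n+1}}. \tag{2}$$

## 3. Main results

In this section, we state the method and write it as an iteration of a single map.

**Assumption 1.** There is a *solution triple*, that is, a point $(x,a,u)\in\mathcal H\times\mathcal H\times\mathcal G$ with

$$a\in A(x),\qquad -a-Q^*u\in\bar A(x),\qquad Qx=q. \tag{3}$$

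In blocks, (3) gives $0\in\bar A_i(x_i)+A_i(x_i)+Q_i^*u$ for $i\le n$, together with $u\in B(x_{n+1})$ and $x_{n+1}=\sum_{i\le n}Q_ix_i-q$. In particular, $(x_1,\dots,x_n)$ solves (1). Assumption 1 is [6, Assumption 1] without its conditions on domains.

**Algorithm 1** (Dong [6, Algorithm 1], in the notation of Section 2).

Step 0. Fix $\theta\in(0,2)$ and $\beta>\sigma$. Take $x^0\in\mathcal H$, $a^0\in A(x^0)$ and $u^0\in\mathcal G$. Set $k:=0$.

Step 1. Compute

$$\begin{aligned}
\bar u^k&=u^k-(q-Qx^k)/\beta,\\
\bar x^k&=(\Lambda+\bar A)^{-1}(\Lambda x^k-a^k-Q^*\bar u^k),\\
\phi_k&=\|x^k-\bar x^k\|_\Lambda^2+\langle q-Q\bar x^k,\ u^k-\bar u^k\rangle,\\
\varphi_k&=\|x^k-\bar x^k\|^2+\|q-Q\bar x^k\|^2,\\
\gamma_k&=\theta\phi_k/\varphi_k\qquad(\gamma_k=0\text{ if }\varphi_k=0).
\end{aligned}$$

Step 2. Compute

$$\begin{aligned}
x^{k+1}&=(\Lambda+A)^{-1}\big(\Lambda x^k+a^k-\gamma_k(x^k-\bar x^k)\big),\\
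a^{k+1}&=\Lambda(x^k-x^{k+1})+a^k-\gamma_k(x^k-\bar x^k),\\
u^{k+1}&=u^k-\gamma_k(q-Q\bar x^k).
\end{aligned}$$

Set $k:=k+1$ and return to Step 1.

For every $k$ we have $a^k\in A(x^k)$, and hence $a^k_{n+1}=0$. So these are exactly the formulas (14)–(20) of [6]. The theorems of [6] take a fixed $\beta$ larger than the right-hand side of (2), and our condition $\beta>\sigma$ covers every such choice.

Now let $w=(z,u)$ be *any* point of $\mathcal H\times\mathcal G$. Write $z=\Lambda x+a$ with $a\in A(x)$, which determines $x$ and $a$. We call $(x,a,u)$ the *triple of* $w$. Compute $\bar u$ and $\bar x$ from this triple as in Step 1, and define

$$e:=x-\bar x,\qquad g:=q-Q\bar x,\qquad d(w):=(e,g).$$

Since $g-Qe=q-Qx$, the two formulas defining $\bar u$ and $\bar x$ become

$$u-\bar u=(g-Qe)/\beta,\qquad \bar a:=\Lambda e-a-Q^*\bar u\in\bar A(\bar x). \tag{4}$$

The equation $d(w)=0$ means that $Qx=q$ and $\bar x=x$. When $Qx=q$ we have $\bar u=u$, and then $\bar x=x$ is equivalent to $-a-Q^*u\in\bar A(x)$. Therefore

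$$d(w)=0\iff\text{the triple of $w$ is a solution triple.} \tag{5}$$

Introduce the quadratic form

$$\Phi(e,g):=\|e\|_\Lambda^2+\langle g,\ g-Qe\rangle/\beta .$$

Put $z^k:=\Lambda x^k+a^k$, $w^k:=(z^k,u^k)$ and $d^k:=d(w^k)$. Then $\varphi_k=\|d^k\|^2$, and $\phi_k=\Phi(d^k)$ by (4). So Algorithm 1 reads

$$w^{k+1}=w^k-\gamma_kd^k,\qquad \gamma_k\|d^k\|^2=\theta\,\Phi(d^k). \tag{6}$$

## 4. Weak convergence

In this section, we prove two short lemmas and then the two theorems.

**Lemma 1.** *Let $\beta>\sigma$ and $c:=(1-\sqrt{\sigma/\beta})\min\{\alpha_1,\dots,\alpha_{n+1},1/\beta\}>0$. Then $\Phi(e,g)\ge c\,\|(e,g)\|^2$ for all $(e,g)\in\mathcal H\times\mathcal G$.*

**Proof.** By (2), $\|Qe\|\le2\sqrt\sigma\,\|e\|_\Lambda$. Hence

$$\langle g,Qe\rangle/\beta\ \le\ 2\sqrt{\sigma/\beta}\ \|e\|_\Lambda\,\|g\|/\sqrt\beta\ \le\ \sqrt{\sigma/\beta}\,\big(\|e\|_\Lambda^2+\|g\|^2/\beta\big).$$

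Subtract this from $\|e\|_\Lambda^2+\|g\|^2/\beta$. □

**Lemma 2.** *Let $w,w'\in\mathcal H\times\mathcal G$ have triples $(x,a,u)$ and $(x',a',u')$. Then*

$$\langle w-w',\ d(w)-d(w')\rangle\ \ge\ \Phi\big(d(w)-d(w')\big)+\langle x-x',\ a-a'\rangle. \tag{7}$$

**Proof.** Let $\Delta$ denote the value of a quantity at $w$ minus its value at $w'$. We have $\Delta\bar x=\Delta x-\Delta e$ and $-Q\Delta\bar x=\Delta g$. By (4) and the monotonicity of $\bar A$,

$$\begin{aligned}
0\le\langle\Delta\bar x,\Delta\bar a\rangle
&=\langle\Delta x-\Delta e,\ \Lambda\Delta e-\Delta a\rangle+\langle\Delta g,\Delta\bar u\rangle\\
&=\langle\Lambda\Delta x+\Delta a,\Delta e\rangle-\|\Delta e\|_\Lambda^2-\langle\Delta x,\Delta a\rangle+\langle\Delta g,\Delta u\rangle-\langle\Delta g,\Delta g-Q\Delta e\rangle/\beta\\
&=\langle\Delta w,\Delta d\rangle-\Phi(\Delta d)-\langle\Delta x,\Delta a\rangle. \qquad\square
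\end{aligned}$$

Both terms on the right of (7) are nonnegative, the first by Lemma 1 and the second by the monotonicity of $A$. We may therefore drop either one. In particular, $d$ is inverse strongly monotone with constant $c$.

**Theorem 1.** *Let the sequences be generated by Algorithm 1, with fixed $\alpha_i>0$, $\theta\in(0,2)$ and $\beta>\sigma$. Let $(x^*,a^*,u^*)$ be any solution triple and $w^*:=(\Lambda x^*+a^*,u^*)$. Then, for all $k$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\theta(2-\theta)c^2\|d^k\|^2. \tag{8}$$

*Consequently, with $\hat\gamma:=\theta(2-\theta)c^2\beta^2/(1+\beta^2+\|Q\|^2)>0$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\hat\gamma\Big(\sum_{i=1}^{n+1}\|x_i^k-\bar x_i^k\|^2+\|u^k-\bar u^k\|^2\Big). \tag{9}$$

**Proof.** If $d^k=0$, then $w^{k+1}=w^k$ and (8) is trivial. Otherwise, (6) and Lemma 1 give $\gamma_k\ge\theta c$. By (5) and (7), $\langle w^k-w^*,d^k\rangle\ge\Phi(d^k)$. So (6) yields

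$$\begin{aligned}
\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2&=2\gamma_k\langle w^k-w^*,d^k\rangle-\gamma_k^2\|d^k\|^2\\
&\ge(2-\theta)\gamma_k\Phi(d^k)\ \ge\ \theta(2-\theta)c^2\|d^k\|^2.
\end{aligned}$$

Inequality (9) follows because $\|x^k-\bar x^k\|\le\|d^k\|$ and, by (4), $\beta^2\|u^k-\bar u^k\|^2\le(1+\|Q\|^2)\|d^k\|^2$. □

**Theorem 2.** *Suppose that Assumption 1 holds, and let the sequences be generated by Algorithm 1, with fixed $\alpha_i>0$, $\theta\in(0,2)$ and $\beta>\sigma$. Then $(x^k,a^k,u^k)$ converges weakly to a solution triple. In particular, $(x_1^k,\dots,x_n^k)$ converges weakly to a solution of (1).*

**Proof.** By (8), the sequence $\{w^k\}$ is bounded, $d^k\to0$ strongly, and $\|w^k-w\|$ converges for every zero $w$ of $d$.

*(i) The governing sequence.* Let $w^k\rightharpoonup w$ along a subsequence. Along it, Lemmas 1 and 2 give

$$c\,\|d^k-d(w)\|^2\le\langle w^k-w,\ d^k-d(w)\rangle\to0,$$

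so $d(w)=0$. If $w'$ is another weak cluster point, then $d(w')=0$ too. Hence $\|w^k-w'\|^2-\|w^k-w\|^2$ converges, and so does $\langle w^k,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, which forces $w=w'$. Thus $w^k$ converges weakly to a zero $w^*=(z^*,u^*)$ of $d$. By (5), its triple $(x^*,a^*,u^*)$ is a solution triple.

*(ii) The primal sequence.* Put $s^k:=x^k-x^*$ and $t^k:=a^k-a^*$. By (i) and the monotonicity of $A$,

$$\Lambda s^k+t^k=z^k-z^*\rightharpoonup0,\qquad \langle s^k,t^k\rangle\ge0. \tag{10}$$

Hence $\|s^k\|_\Lambda^2\le\langle s^k,z^k-z^*\rangle$, and $\{s^k\}$ is bounded. Let $s^k\rightharpoonup s$ along a subsequence, so that $t^k\rightharpoonup-\Lambda s$ along it. By (7) at the two iterates $w^k,w^l$, and then by (10),

$$\langle w^k-w^l,\ d^k-d^l\rangle\ \ge\ \langle s^k-s^l,\ t^k-t^l\rangle\ \ge\ -\langle s^k,t^l\rangle-\langle s^l,t^k\rangle .$$

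Letting $l\to\infty$ along the subsequence gives

$$\langle w^k-w^*,\ d^k\rangle\ \ge\ \langle s^k,\Lambda s\rangle-\langle s,t^k\rangle .$$

Letting $k\to\infty$ along the subsequence now gives $0\ge2\|s\|_\Lambda^2$, so $s=0$. Therefore $s^k\rightharpoonup0$ for the whole sequence, and $t^k\rightharpoonup0$ by (10). □

Inequality (9) is the conclusion of [6, Theorem 1], and the last assertion of Theorem 2 is the conclusion of [6, Theorem 2].

## 5. Special cases

### 5.1. Case 1: linear constraints and the DR method

The proofs in Section 4 never use the special form of block $n+1$. If that block is deleted from the definitions, they apply verbatim to

$$0\in\bar A_i(x_i)+A_i(x_i)+Q_i^*u,\quad i=1,\dots,n,\qquad \sum_{i=1}^nQ_ix_i=q,$$

whenever this system has a solution and $\beta>\frac14\|\sum_{i=1}^nQ_iQ_i^*/\alpha_i\|$. The resulting method is [6, Algorithm 4], which contains the scheme of [7]; see [6, Section 5.4].

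If moreover $n=1$ and $\mathcal G=\{0\}$, then $\gamma_k=\theta\alpha_1$ whenever $d^k\ne0$. This is the relaxed DR method, and Theorem 2 gives Svaiter's theorem for exact resolvents.

### 5.2. Case 2: the boundary value of $\beta$

The condition $\beta>\sigma$ cannot be replaced by $\beta\ge\sigma$ in general. Take $n=1$, $\mathcal H_1=\mathcal G=\mathbb R$, and

$$\bar A_1=I,\quad A_1=B=0,\quad Q_1=1,\quad q=0,\quad \alpha_1=\alpha_2=1,\quad \beta=\sigma=\tfrac12 .$$

Assumption 1 holds, and the only solution of (1) is $x_1=0$. Starting from $x^0=(1,0)$, $a^0=0$ and $u^0=-1$, we get $\bar u^0=1$, $\bar x^0=(0,1)$, $\phi_0=0$ and $\varphi_0=3$. Thus $\gamma_0=0$, and $x_1^k=1$ for all $k$.

## 6. Relations to other proofs

The only earlier proof that we know for Algorithm 1 at this generality is Dong's [6]. The variable $w$, the direction $d$ and the Fejér argument come from there. Three parts of that proof are no longer needed:

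- The characteristic operator and the closedness of its graph [6, Lemmas 1 and 3] are replaced by further uses of (7).
- The blockwise eigenvalue estimate [6, Lemma 2] is replaced by the Cauchy–Schwarz inequality.
- The separate upper bound on $\varphi_k$ disappears, because $\gamma_k/\theta$ is a Rayleigh quotient of $\Phi$.

The case of (7) in which $w'$ is a solution underlies the proof of [6, Theorem 1], where the last term is discarded. Hu, Xie, Cai and Han [8, Lemma 4.2] keep that term in their finite-dimensional analysis of the scheme of [7], again with $w'$ a solution. For the DR method, the two-point computation goes back to Lions and Mercier [9], and Bauschke and Moursi state it as an identity [4, Theorem 2.7(ii)]. Lemma 2 extends it to Algorithm 1. For proximal point methods with a degenerate self-adjoint preconditioner, a related reading as a forward iteration is developed in [1].

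Part (i) of the proof of Theorem 2 is the classical argument of Opial [11], written out. The double limit in part (ii) is the idea behind a lemma of Brezis, Crandall and Pazy [5] on weakly convergent sequences in a maximal monotone graph with $\limsup_{k,l}\langle x^k-x^l,a^k-a^l\rangle\le0$. We do not invoke that lemma. Our observation is that (7) supplies this condition at no further cost.

The short proofs for the DR special case each need an additional tool to place weak cluster points in the graphs of both operators. Svaiter [14] quotes a two-operator closedness result of Bauschke [2]. Bauschke [3] develops a demiclosedness principle for several operators. Bauschke and Moursi [4, Proposition 6.1] pass to the limit in a second identity on the graph of the product operator. Here the inequality that gives the Fejér estimate also does this work, for the whole system (1).

## 7. Conclusions

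We have proved Dong's theorem from a single two-point inequality, assuming a primal–dual solution and fixed parameters $\alpha_i>0$, $\theta\in(0,2)$ and $\beta>\sigma$. Beyond that inequality, the proof needs only Minty's theorem and elementary Hilbert space facts. It gives weak convergence of the full primal–dual triple, under a condition on $\beta$ that is implied by the original one.
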